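# The price of partial vision for shortest paths among random obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vehicle travels to a distant point through a Poisson field of obstacles and sees only a distance $R$ ahead. We study the excess cost per unit distance of the best possible strategy, relative to complete vision. For obstacles on parallel lanes and rectilinear motion, we prove that this price is $(\kappa+o(1))R^{-2/3}$, where $\kappa>0$ is given by a control problem for the Airy sheet. Replanning only at the end of each visible stretch is optimal up to a constant factor. For discs in the plane, with Euclidean length and a finite penalty per unit length inside the discs, we prove that the upper (lim sup) exponent of the price is $\chi-1$. Here $\chi\in[1/5,1/2]$ is the fluctuation exponent of the complete vision problem. A stepwise procedure attains this exponent.

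**Key words:** Autonomous vehicle, partial vision, receding horizon, Poisson obstacles, first-passage percolation, Airy sheet.

## 1 Introduction

An autonomous vehicle or an aircraft must commit to part of its route before its sensors have shown it the rest. Dias, Garcia and Zambom [9] proposed a penalized method for finding short paths among obstacles. For sensors of range $R$, they solve the visible problem, advance a distance $R$, and reload. They also suggested reloading at shorter steps. Behind these proposals lies a basic question: how much length is necessarily lost by seeing only a distance $R$, and could a more elaborate planner lose much less than the stepwise one?

Worst-case navigation without a map has been studied since Papadimitriou and Yannakakis [18]. For random fields, Karaman and Frazzoli [13] studied the existence of collision-free trajectories. The work closest to ours is that of Ma and Karaman [16], who relate reward collection with limited range to last-passage percolation and analyze a stepwise planner. For some other sequential problems, bounds valid for all strategies are known, and the loss is exponentially small in the lookahead. Examples are strongly convex optimization with switching costs [15] and the batching of Poisson arrivals [6]. We know of no such result for shortest paths in an unbounded random field.

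We show that in this setting the loss decays only like a power of $R$.

(i) For Poisson obstacles on parallel lanes, the best strategy loses $(\kappa+o(1))R^{-2/3}$ per unit distance, with $\kappa>0$. Reloading once per range loses $(0.6032\ldots+o(1))R^{-2/3}$. More frequent reloading, or any other refinement, can therefore gain at most a constant factor (Theorem 4.1).

(ii) For Poisson discs with Euclidean length and a finite penalty, no exact solution is available. We prove, with no unverified hypothesis, that the upper exponent of the loss is $\chi-1\in[-4/5,-1/2]$ and that a stepwise procedure attains it (Theorem 6.1).

Both lower bounds come from a restart argument. A point slightly more than $R$ straight ahead of the vehicle faces a fresh field. A second vehicle starting there can join the first, at an extra cost comparable to the fluctuations at scale $R$, and then follow it for a distance $L\gg R$. But from a fresh starting point even complete vision incurs an excess comparable to the fluctuations at scale $L$. The difference must have been lost by the first vehicle.

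Section 2 states the problem. Sections 3 and 4 treat lanes under complete and partial vision, and Sections 5 and 6 do the same for discs.

## 2 An optimization problem

Let $A=(0,0)$, $B=(b,0)$ and $e=(1,0)$. We consider two obstacle fields $N$.

1. *Lanes.* Each line $\mathbb R\times\{y\}$, $y\in\mathbb Z$, carries an independent Poisson process of rate 1. A trajectory consists of rightward segments along lanes and vertical segments between lanes, and contains no obstacle. Its cost is its total vertical length, that is, its number of lane changes. Its length is $b$ plus its cost.

2. *Discs.* $N$ is a Poisson process of intensity $\lambda>0$ in $\mathbb R^2$, and $\Gamma$ is the union of the open discs of radius $r$ centered at its points. A trajectory is any rectifiable curve $\gamma$. Its cost is
$$Q(\gamma)=\int_\gamma(1+\psi\,\mathbf 1_\Gamma)\,ds,\qquad 0<\psi<\infty .$$
Unlike the penalty in [9], this one is additive along the route.

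A *strategy of range $R$* is a random trajectory from $A$ to $B$ with the following property. For every $x$, its part up to the first arrival at abscissa $x$ is determined by the points of $N$ with abscissa at most $x+R$ and by an independent randomization. As in [9], vision is unlimited sideways. Strategies based on noisy readings of the visible obstacles are included, since the noise is a randomization.

Let $V_R(b)$ be the infimum of the expected cost over these strategies, and let $V_\infty(b)$ be the expected minimum cost under complete vision. The *price of partial vision* is
$$\pi(R)=\liminf_{b\to\infty}\frac{V_R(b)-V_\infty(b)}{b}. \tag{2.1}$$
For lanes, $\pi_k(R)$ denotes the same quantity for strategies that reload only at the multiples of $R/k$. Such a strategy chooses its path up to the next checkpoint from what is visible at the present one.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

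## 3 Obstacles on lanes. Complete vision

Let $D(s,y;t,z)$ be the minimum cost from $(s,y)$ to $(t,z)$. Fix $y$ and put $h_t(z)=D(0,y;t,z)$. Then $h_0(z)=|z-y|$, and by parity $h_t(z+1)-h_t(z)=\pm1$. When $t$ passes an obstacle on lane $z$, the value $h_t(z)$ becomes $1+\min\{h_t(z-1),h_t(z+1)\}$ and no other value changes. So a local minimum rises by 2, and otherwise nothing happens.

Thus $h$ is the height function of the totally asymmetric simple exclusion process with step initial condition. Different values of $y$ use the same clocks, which is the basic coupling. We use three known results.

**(K1)** For $y=0$, let $G(i,j)$ be the time at which $h(i-j)$ reaches $i+j$. By [11] and [14], if $i/j$ stays in a compact subset of $(0,\infty)$, then
$$\mathbb P\big(|G(i,j)-(\sqrt i+\sqrt j)^2|\ge sj^{1/3}\big)\le Ce^{-cs},\qquad 0\le s\le j^{2/3}.$$

**(K2)** Let $S(y,z)=\ell^{-1/3}\big(D(0,y;\ell,z)-\ell/2\big)$, with real arguments rounded toward zero. By the totally asymmetric case of [1], as $\ell\to\infty$,
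$$S(u\ell^{2/3},v\ell^{2/3})\longrightarrow\mathcal S(u,v):=-2^{-1/3}\mathcal A(2^{-1/3}u,2^{-1/3}v)$$
in law, uniformly on compact sets. Here $\mathcal A$ is the Airy sheet [8].

**(K3)** The variable $2^{2/3}\max_v\mathcal A(0,v)$ has the GOE Tracy–Widom law [12, 7], whose mean is $-1.2065\ldots$ [4]. Hence
$$\kappa_1:=\mathbb E\min_v\mathcal S(0,v)=0.6032\ldots$$

**Lemma 3.1** *For $t\ge1$ and $|z|\le0.9t$,*
$$\big\|D(0,0;t,z)-t/2-z^2/(2t)\big\|_6\le Ct^{1/3}.$$

**Proof.** Write $D=D(0,0;t,z)$. For $h=|z|+2,|z|+4,\ldots$, we have $D\ge h$ if and only if $G(\frac{h+z}2,\frac{h-z}2)\le t$. The centering in (K1) is then $h+\sqrt{h^2-z^2}$. It has derivative at least 1 in $h$, and it equals $t$ at $h_*=t/2+z^2/(2t)\ge|z|+t/200$. Hence
$$\mathbb P(|D-h_*|\ge u)\le Ce^{-cu/t^{1/3}}\qquad\text{for }u\le ct.$$
Also, $D$ is at most $|z|$ plus twice the number of obstacles on lane $z$ in $[0,t]$. By the Cauchy–Schwarz inequality, larger deviations contribute $O(1)$. $\square$

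In particular,
$$|V_\infty(b)-b/2|\le Cb^{1/3}. \tag{3.1}$$

A strategy chooses its lanes after looking at the field, so we need bounds for all endpoints at once. Define
$$q(u)=\ell^{-1/3}\begin{cases}u^2/(2\ell),&|u|\le\ell,\\ |u|-\ell/2,&|u|>\ell.\end{cases}$$
This function is convex, and $q(u)/u^2$ is nonincreasing in $|u|$. Therefore, for $\ell\ge1$,
$$q(u_1+\dots+u_k)\le k\sum_{i=1}^kq(u_i),\qquad q(u)\ge|u|\ell^{-2/3}-\tfrac12. \tag{3.2}$$
The passage from points to intervals in the next proof follows ideas of [2].

**Lemma 3.2** *Let $0<\epsilon<1$ and let $\ell$ be large. There is a function $\xi\ge0$ of $S$, with $\mathbb E\xi^2\le C_\epsilon$, such that for all $y,z\in\mathbb Z$,*
$$\tfrac13q(z-y)-\epsilon q(y)-\xi\ \le\ S(y,z)\ \le\ Cq(y)+Cq(z)+\xi. \tag{3.3}$$

**Proof.** We take the smallest $\xi\ge0$ satisfying (3.3) and bound it. If $\|\eta_a\|_6\le C$ for all $a$ in $\mathbb Z$ or $\mathbb Z^2$, and $\gamma>0$, then
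$$\mathbb E\sup_a(\eta_a-\gamma|a|)_+^2\le C+C\sum_{a\ne0}(\gamma|a|)^{-4}\le C_\gamma. \tag{3.4}$$

*Upper bound.* Let $I_t=\mathbb Z\cap[-t^{2/3},t^{2/3}]$ and $M_t=\max_{z\in I_t}(D(0,0;t,z)-t/2)_+$. For large $t$, five translates of $I_{t/8}$ centered in $I_t$ cover $I_t$. Passing through these centers at abscissa $7t/8$ and using Lemma 3.1, we get
$$\|M_t\|_6\le Ct^{1/3}+5^{1/6}\|M_{t/8}\|_6.$$
Since $5^{1/6}<8^{1/3}$, induction gives $\|M_t\|_6\le Ct^{1/3}$ for $t\ge1$.

Let $w=\lfloor(\ell/4)^{2/3}\rfloor$. For $|z|\le\ell/5$, let $i$ be $z/w$ rounded toward zero. Passing through $(3\ell/4,iw)$ gives
$$\ell^{-1/3}\big(D(\ell/2,0;\ell,z)-\ell/4\big)\le4q(z)+\eta_i,\qquad\|\eta_i\|_6\le C.$$
Here $|i|\le Cq(z)$, so (3.4) applies. For $|z|>\ell/5$, use $D(\ell/2,0;\ell,z)\le D(\ell/2,0;\ell,0)+|z|$ and $|z|\le10\ell^{1/3}q(z)$. Adding the mirror image estimate for $D(0,y;\ell/2,0)$ proves the upper bound.

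*Lower bound.* If $|z-y|\ge3\ell/4$, then $D(0,y;\ell,z)\ge|z-y|$ gives $S(y,z)\ge q(z-y)/3$.

Now put $w=\lfloor\ell^{2/3}\rfloor$ and consider a box $[iw,(i+1)w)\times[jw,(j+1)w)$ containing a pair with $|z-y|<3\ell/4$. Let $(y^*,z^*)$ minimize $S(y,z)-q(z-y)$ in the box, and let $\eta_{ij}$ be the negative part of the minimum. With $y_0=(2i-j)w$ and $z_0=(2j-i)w$,
$$D(-\ell,y_0;2\ell,z_0)\le D(-\ell,y_0;0,y^*)+D(0,y^*;\ell,z^*)+D(\ell,z^*;2\ell,z_0).$$
The three displacements on the right are within $w$ of their mean. So the centerings of the two sides, as given by Lemma 3.1, differ by at most $3w^2/(2\ell)\le2\ell^{1/3}$. The pair $(y^*,z^*)$ is independent of the two outer strips, so Lemma 3.1 applies to the outer terms as well as to the left side. It follows that $\|\eta_{ij}\|_6\le C$.

By (3.2), $\frac23q(z-y)+\epsilon q(y)\ge c\epsilon(|i|+|j|)-C$ in the box. An application of (3.4) completes the proof. $\square$

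## 4 Obstacles on lanes. Partial vision

Divide the course into blocks of a large length $\ell$, and set
$$S_j(y,z)=\ell^{-1/3}\big(D((j-1)\ell,y;j\ell,z)-\ell/2\big).$$
These are independent copies of $S$. Their law is invariant under shifts and reflection of the lanes. Write $\xi_j(a)$ for the variable of Lemma 3.2 associated with $S_j(a+\cdot,a+\cdot)$.

A *$k$-rule* is a sequence of lanes $Y_0=0,Y_1,Y_2,\ldots$ in which $Y_j$ is a function of $S_1,\dots,S_{j+k-1}$ and of an independent randomization. Nothing is gained by letting the rule use further data attached independently to these blocks, such as the obstacles themselves. Such data can be simulated from their conditional law given the corresponding $S_i$. Define
$$v_{\ell,k}(m)=\inf_{k\text{-rules}}\mathbb E\sum_{j=1}^mS_j(Y_{j-1},Y_j).$$

**Lemma 4.1** *For a $k$-rule, let $d_j=q(Y_j-Y_{j-1})$. Then*
$$\mathbb E\sum_{j=1}^md_j\le6\,\mathbb E\sum_{j=1}^mS_j(Y_{j-1},Y_j)+C_km.$$
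*Moreover, $|v_{\ell,k}(m)|\le C_km$.*

**Proof.** Put $Y_i=0$ for $i<0$. By (3.2) and (3.3),
$$S_j(Y_{j-1},Y_j)\ge\tfrac13d_j-\epsilon k(d_{j-k+1}+\dots+d_{j-1})-\xi_j(Y_{j-k}).$$
The lane $Y_{j-k}$ is independent of $S_j$, so $\mathbb E\xi_j(Y_{j-k})\le C_\epsilon$. Take $\epsilon=1/(6k^2)$ and sum over $j$. This proves the first claim and the lower bound on $v_{\ell,k}(m)$. The rule $Y_j\equiv0$ gives the upper bound. $\square$

**Lemma 4.2** *The limit $\rho(\ell,k)=\lim_mv_{\ell,k}(m)/m$ exists and equals $\inf_mv_{\ell,k}(m)/m$. For $\ell=R/k$,*
$$\ell^{-2/3}\rho(\ell,k+1)\ \le\ \pi(R)\ \le\ \pi_k(R)=\ell^{-2/3}\rho(\ell,k). \tag{4.1}$$

**Proof.** In a rule for $m$ blocks, the later blocks can be replaced by simulated copies. Rules can then be concatenated, so $v_{\ell,k}$ is subadditive. This proves the first statement.

The lanes in which a strategy of range $R$ first reaches the abscissae $j\ell$ form a $(k+1)$-rule. For a strategy that reloads only at these abscissae, the lanes at which its legs end form a $k$-rule. With (3.1), this gives the lower bounds on $\pi(R)$ and $\pi_k(R)$.

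Conversely, repeat a nearly optimal $k$-rule on successive groups of $m$ blocks, reflecting it each time with probability $1/2$. Follow a cheapest path inside each block. The lane reached is a sum of independent, identically distributed, symmetric and integrable variables. So the final return to $B$ has expected cost $o(b)$. Letting $m\to\infty$ gives the upper bound on $\pi_k(R)$. $\square$

The next lemma is the restart argument. Its constant depends on neither $m$ nor $\ell$.

**Lemma 4.3** *For all $m\ge1$,*
$$m\rho(\ell,k)\le v_{\ell,k}(m)\le m\rho(\ell,k)+C_k. \tag{4.2}$$

**Proof.** The first inequality is in Lemma 4.2. For the second, take a $k$-rule for $n$ blocks whose value is within 1 of $v_{\ell,k}(n)$, and let $s_j=\mathbb ES_j(Y_{j-1},Y_j)$. For $0\le i\le n-k-m$, define
$$S'_t(y,z)=S_{i+k-1+t}(Y_i+y,Y_i+z),\qquad t\ge1,$$
$$Y'_0=0,\qquad Y'_t=Y_{i+k-1+t}-Y_i,\qquad1\le t\le m.$$
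The lane $Y_i$ depends only on the first $i+k-1$ blocks and the randomization. Hence the $S'_t$ are independent copies of $S$, independent of those data. Treating those data as a new randomization, $Y'$ is a $k$-rule for $S'$. Therefore
$$v_{\ell,k}(m)\le\mathbb ES_{i+k}(Y_i,Y_{i+k})+\sum_{j=i+k+1}^{i+k+m-1}s_j. \tag{4.3}$$
By (3.2) and (3.3), the first term is at most $Ck\,\mathbb E(d_{i+1}+\dots+d_{i+k})+C$.

Average (4.3) over $i$ and let $n\to\infty$. By Lemma 4.1, the first term contributes at most $C_k$. In the sums, each $s_j$ appears at most $m-1$ times, and all but a bounded number appear exactly $m-1$ times. Since $s_j\ge-\ell^{2/3}/2$, the sums contribute at most $(m-1)\rho(\ell,k)$. Finally, $|\rho(\ell,k)|\le C_k$. $\square$

Let $\mathcal S_1,\mathcal S_2,\ldots$ be independent copies of $\mathcal S$. Let $w_k(m)$ be the infimum of $\mathbb E\sum_{j\le m}\mathcal S_j(Y_{j-1},Y_j)$ over bounded real-valued $k$-rules for this sequence.

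**Lemma 4.4** *For fixed $k$ and $m$, $v_{\ell,k}(m)\to w_k(m)$ as $\ell\to\infty$.*

**Proof.** Constants here may depend on $k$ and $m$.

First restrict the rules to $|Y_j|\le H\ell^{2/3}$, and those of the limit problem to $|Y_j|\le H$. By (3.3), the supremum of $|S|$ over this range is bounded in $L^2$. By (K2) and Skorokhod's representation, we can couple the rescaled $S$ with $\mathcal S$ so that their expected uniform distance on $[-H,H]^2$ tends to zero. Use an independent copy of the coupling in each block. A rule for either problem is then a randomized rule for the other, so the restricted values converge.

It remains to show that the restriction costs little, uniformly in $\ell$. Consider a rule whose value is within 1 of the infimum. By Lemma 4.1 and (3.2), $\mathbb Eq(Y_j)\le C$. Given $M>1$, let $\tau$ be the first $j$ with $q(Y_j)>M^j$, so that $\mathbb P(\tau=j)\le CM^{-j}$. Replace $Y_j$ by 0 for $j\ge\tau$. This gives a $k$-rule which, by (3.2), satisfies the restriction with $H=M^m+1$.

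Apply (3.3) with $\epsilon=1/(3m^2)$, and put $\Xi=\sum_{i\le m}\xi_i(0)$. On $\{\tau=j\}$, the new sum over the blocks $j,\dots,m$ is at most $Cq(Y_{j-1})+\Xi$. The old sum is at least $-q(Y_{j-1})-\Xi$, because
$$q(Y_{i-1})\le m\big(q(Y_{j-1})+d_j+\dots+d_m\big),\qquad j\le i\le m.$$
The expected increase is therefore at most
$$C\sum_{j\le m}M^{j-1}\mathbb P(\tau=j)+2\|\Xi\|_2\,\mathbb P(\tau\le m)^{1/2}\le CM^{-1/2}.\qquad\square$$

These lemmas give our first main result.

**Theorem 4.1** *For obstacles on lanes, the following hold.*

*(a) For each $k\ge1$,*
$$\lim_{R\to\infty}R^{2/3}\pi_k(R)=\kappa_k:=k^{2/3}\lim_{m\to\infty}\frac{w_k(m)}m .$$
*For $k=1$ this is the constant $0.6032\ldots$ of (K3), attained by always following a cheapest path to the end of the visible strip.*

*(b) The limit $\kappa=\lim_k\kappa_k$ exists, $0<\kappa\le\kappa_1$, and*
$$\lim_{R\to\infty}R^{2/3}\pi(R)=\kappa.$$

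*(c) For all large $R$ and all $b\ge CR$,*
$$c\,bR^{-2/3}\le V_R(b)-V_\infty(b)\le C\,bR^{-2/3}.$$

**Proof.** (a) Divide (4.2) by $m$, let $\ell\to\infty$, and then let $m\to\infty$. This shows that $\rho(\ell,k)$ and $w_k(m)/m$ have a common limit $\rho_k$. Now use (4.1). If $k=1$, then $Y_{j-1}$ is independent of $S_j$, so it is optimal to minimize each term separately. Thus $\rho_1=w_1(1)=\mathbb E\min_v\mathcal S(0,v)$.

(b) No rule does better than complete vision, so
$$v_{\ell,k}(m)\ge\ell^{-1/3}\Big(\mathbb E\min_zD(0,0;m\ell,z)-m\ell/2\Big)=m^{1/3}v_{m\ell,1}(1).$$
Letting $\ell\to\infty$ in (4.2), we obtain
$$m\rho_k+C_k\ge m^{1/3}\kappa_1\qquad\text{for all }m.$$
Taking $m$ large shows that $\rho_k>0$. By (4.1), for every $k$,
$$\Big(\frac k{k+1}\Big)^{2/3}\kappa_{k+1}\le\liminf_{R\to\infty}R^{2/3}\pi(R)\le\limsup_{R\to\infty}R^{2/3}\pi(R)\le\inf_j\kappa_j.$$
Letting $k\to\infty$ shows that both limits exist and equal $\inf_j\kappa_j$. The case $k=1$ shows that they are positive.

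(c) Take $\ell=b/\lfloor b/R\rfloor\in[R,2R]$. A strategy of range $R$ gives a 2-rule, so
$$V_R(b)\ge b/2+b\ell^{-2/3}\rho(\ell,2)\ge b/2+c\,bR^{-2/3}.$$
Next take $\ell=b/\lceil b/R\rceil$ and the rule $Y_j\equiv0$. This gives $V_R(b)\le b/2+C\,bR^{-2/3}$. We conclude by (3.1), since $b^{1/3}=bR^{-2/3}(R/b)^{2/3}$. $\square$

## 5 Circular obstacles. Complete vision

We take $r$ as the unit of length and put $\Lambda=1+\psi$. Constants may depend on $\lambda$, $\psi$ and the exponents chosen.

Let $T(u,v)$ be the minimum cost from $u$ to $v$. It is attained because $\Gamma$ is open, and $|u-v|\le T(u,v)\le\Lambda|u-v|$. Hence it depends only on the points of $N$ within distance $\Lambda|u-v|+1$ of $u$. By subadditivity and rotation invariance, $\mu=\lim_L\mathbb ET(0,Le)/L\in[1,\Lambda]$ exists and
$$\mathbb ET(u,v)\ge\mu|u-v|. \tag{5.1}$$

An event depending on $L$ holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(L^{-p})$ for every $p$. The *fluctuation exponent* is
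$$\chi=\inf\{\alpha>0:\ |T(0,Le)-\mu L|\le L^\alpha\ \text{w.o.p.}\}. \tag{5.2}$$

Let $\alpha>\chi$ and $\beta,\beta'>0$. Then, w.o.p.,
$$\big|T(u,v)-\mu|u-v|\big|\le(L^\beta+|u-v|)^\alpha\qquad\text{for all }|u|,|v|\le L^{\beta'}. \tag{5.3}$$
This is trivial if $|u-v|\le L^{\alpha\beta}/\Lambda$. Otherwise, round $u$ and $v$ to $\mathbb Z^2$, apply (5.2) with an exponent in $(\chi,\alpha)$, and take a union bound. The same argument applies to upper deviations alone.

If $\alpha<1$, then by (5.3), w.o.p., every point $z$ of an optimal curve from $0$ to $Le$ satisfies $|z|+|z-Le|\le L+CL^\alpha$. So the curve stays within $CL^{(1+\alpha)/2}$ of the segment.

The next lemma uses known methods: [10] for the upper bound and [17, 5] for the lower bound.

**Lemma 5.1** $1/5\le\chi\le1/2$.

**Proof.** *Upper bound.* Regard $T=T(0,Le)$ as a function of the independent restrictions of $N$ to the unit squares. Let $a_i$ be $\psi$ times the length of an optimal curve within distance 1 of square $i$. Optimality gives $a_i\le C$ and $\sum a_i\le CL$. Changing $N$ in a set $I$ of squares raises $T$ by at most $\sum_{i\in I}a_i$. Talagrand's convex distance inequality [19] therefore gives
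$$\mathbb P(|T-\operatorname{med}T|\ge t)\le4e^{-ct^2/L}.$$
Let $F(L)=\mathbb ET$. A curve from $0$ to $2Le$ contains nonoverlapping pieces joining each endpoint to the circle of radius $L$ around it. A union bound over a net on these circles gives $F(2L)\ge2F(L)-C\sqrt{L\log L}$. Iterating, we get $F(L)\le\mu L+C\sqrt{L\log L}$. With (5.1), this proves $\chi\le1/2$.

*Lower bound.* Fix $\alpha\in(\chi,1)$. Tile the plane by squares of a large constant side $M$. Call a square *rough* if every segment of length $M$ starting in it passes within $1/2$ of a point of $N$. Using a net for the endpoints, we see that this fails with probability at most $CM^4e^{-cM}$.

A curve joining the ends of such a segment costs at least $M+c_0$, for some $c_0>0$. Indeed, the segment has a point $z$ whose open $1/2$-neighborhood lies in $\Gamma$. If the curve stays at distance at least $1/4$ from $z$, its length is at least $\sqrt{M^2+1/4}$. Otherwise it has length at least $1/4$ inside $\Gamma$.

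Roughness depends only on the $5\times5$ block centered at the square. For large $M$, the usual counting of connected sets shows that, w.o.p., every connected set of at least $L/M$ squares containing the origin has at least half of its squares rough. Divide the squares into 25 classes according to their coordinates modulo 5. Within a class, the blocks are disjoint.

For some fixed class, with probability at least $1/26$, an optimal curve from $0$ to $Le$ stays within $CL^{(1+\alpha)/2}$ of the segment and meets at least $cL$ rough squares of the class at distance more than $M$ from $Le$. From each of these squares, follow the curve until it has moved a distance $M$. If the corresponding block is emptied of points, straightening this piece saves at least $c_0$.

At most $n=CL^{(3+\alpha)/2}$ blocks of the class meet this neighborhood of the segment. Empty each of them independently with probability $n^{-1/2}$, and let $T'$ be the new minimum cost. With probability bounded away from zero,
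$$T-T'\ge cLn^{-1/2}\ge cL^{(1-\alpha)/4}.$$
On the other hand, the law of the new field has a density, with respect to that of $N$, whose second moment is at most $(1+C/n)^n\le e^C$. By the Cauchy–Schwarz inequality, $T'$, like $T$, is within $L^\alpha$ of $\mu L$ w.o.p. Hence $(1-\alpha)/4\le\alpha$. $\square$

Let $X(\ell)$ be the minimum cost from $0$ to the line $x=\ell$ inside the strip $-\ell^{3/4}\le x\le\ell$. Put
$$Z(\ell)=X(\ell)-\mu\ell,\qquad a(\ell)=\mathbb EZ(\ell).$$
Let $\chi<\alpha<3/4$. Under (5.3), every point $z=(x,y)$ of an unrestricted optimal curve to this line satisfies $|z|-x\le C\ell^\alpha$. Consequently
$$x\ge-C\ell^\alpha,\qquad|y|\le C\ell^{(1+\alpha)/2}, \tag{5.4}$$
and the restriction to the strip has no effect.

The restart argument requires that the mean excess $a(\ell)$ have the full exponent $\chi$. Basu, Sidoravicius and Sly [3] compare mean excess and fluctuations, up to constants, for point-to-point costs in a class of rotationally invariant models. We need a point-to-line statement, but only for exponents, and we prove it directly. Put $\theta=\chi/(1+\chi)$, so that $\theta\le1/3$ and $\theta<\chi$.

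**Lemma 5.2** *Fix a small $\epsilon>0$. For an integer $1\le m\le\ell^{\chi/5}$, set*
$$g=\ell^{3/4}+3,\qquad L'=m^{1-\theta}\ell,\qquad L=2L'+m\ell+(m-1)g,\qquad K=\lceil\ell^\epsilon\rceil.$$
*There are independent variables $W_1,\dots,W_K$, each a sum of $m$ independent copies of $Z(\ell)$, such that, w.o.p. in $\ell$,*
$$T(0,Le)-\mu L\le\min_{k\le K}W_k+m^\theta\ell^{\chi+5\epsilon}. \tag{5.5}$$

**Proof.** From a given starting point, build a *chain* of $m$ curves as follows. Take an optimal curve for the translated problem $X(\ell)$, skip a horizontal gap $g$, and repeat. If there are several optimal endpoints, choose the highest or the lowest with equal probability.

The $m$ problems depend on disjoint strips. So their costs and vertical displacements form independent and identically distributed pairs, and the displacements are symmetric. Use (5.4) with $\alpha=\chi+\epsilon$, and Hoeffding's inequality for the signs of the displacements. They show that, w.o.p., the chain stays within
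$$H=m^{1/2}\ell^{(1+\chi)/2+\epsilon}$$
of its initial height.

Let $N_k$ agree with $N$ in the band $|y-3Hk|\le H+1$, and let it be an independent Poisson process elsewhere. The fields $N_1,\dots,N_K$ are independent. Build chain $k$ in $N_k$, starting from $(L',3Hk)$, and let $W_k$ be the total cost of its curves minus $\mu m\ell$. W.o.p., all these curves have the same cost in $N$.

Complete each chain to a curve from $0$ to $Le$, using optimal curves in $N$ across the gaps and at both ends. By (5.3) with $\beta=1/2$, the cost of the added pieces exceeds $\mu$ times their horizontal extent by at most
$$Cm\,g^\alpha+C\frac{K^2H^2}{L'}+C(L')^\alpha\le Cm^\theta\ell^{\chi+4\epsilon}.\qquad\square$$

**Lemma 5.3** *There is no $\delta>0$ such that $a(\ell)\le\ell^{\chi-\delta}$ for all large $\ell$.*

**Proof.** Suppose there is such a $\delta$. We may assume $\delta\le\chi/5$. We show that both the upper and the lower deviations of $T(0,Le)$ then have exponent less than $\chi$, contradicting (5.2). In each step $\epsilon>0$ is taken sufficiently small.

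*Step 1: the positive part of $Z(\ell)$.* Take $m=\lfloor\ell^\delta\rfloor$ in (5.5). All variables are bounded by a power of $\ell$, so the exceptional event is negligible in expectations. By (5.1),
$$0\le\mathbb E\min(W_1,W_2)+2m^\theta\ell^{\chi+5\epsilon}=m\,a(\ell)-\tfrac12\mathbb E|W_1-W_2|+2m^\theta\ell^{\chi+5\epsilon}.$$
Let $Z,Z'$ be independent copies of $Z(\ell)$. The inequalities of Khintchine and Cauchy–Schwarz give $\mathbb E|W_1-W_2|\ge c\sqrt m\,\mathbb E|Z-Z'|$. Since $\theta\le1/3$, for all large $\ell$,
$$\mathbb EZ_+\le\ell^{\chi-\delta}+\mathbb E|Z-Z'|\le\ell^{\chi-\delta}+Cm^{-1/6}\ell^{\chi+5\epsilon}\le\ell^{\chi-\delta/7}.$$

*Step 2: upper deviations.* Given a large $L$, take $m=\lfloor L^{\delta/10}\rfloor$ and solve for $\ell$ in Lemma 5.2. Then $\ell$ is of order $L/m$, and $m\le\frac12\ell^{\delta/7}$. By Step 1, $\mathbb P(W_k>\ell^\chi)\le1/2$. Hence $\min_kW_k\le\ell^\chi$ with probability at least $1-2^{-K}$. As $\theta<\chi$, (5.5) yields an exponent $\chi_1\in(0,\chi)$ such that, w.o.p.,
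$$T(0,Le)-\mu L\le Cm^{\theta-\chi}L^{\chi+5\epsilon}\le L^{\chi_1}. \tag{5.6}$$
By (5.1), the negative part of the deviation has mean at most that of the positive part. So, for $|u-v|\ge1$,
$$\mathbb E\big(\mu|u-v|-T(u,v)\big)_+\le C|u-v|^{\chi_1}. \tag{5.7}$$

*Step 3: lower deviations.* Set
$$\eta=(\chi-\chi_1)/10,\qquad m=\lfloor L^{\eta/2}\rfloor,\qquad\ell=L/m,\qquad w=CL^{(1+\chi+\epsilon)/2}.$$
For large $L$ we have $m\le\ell^\eta$ and $w\le\ell$. Let $U_i$ be the minimum cost of a left-to-right crossing inside the rectangle $[(i-1)\ell+1,i\ell-1]\times[-w,w]$. The $U_i$ are independent. W.o.p., an optimal curve from $0$ to $Le$ stays in $|y|\le w$ and (5.3) holds, so that
$$T(0,Le)\ge\sum_{i=1}^mU_i,\qquad\min_iU_i\ge\mu\ell-C\ell^{\chi+\epsilon}. \tag{5.8}$$
Call $i$ *bad* if $U_i<\mu\ell-\ell^{\chi-\eta}$.

Cover the two vertical sides of the rectangle by intervals of length $\ell^{(1+\chi)/2-\eta}$. This can be done with at most $C\ell^{4\eta}$ pairs of intervals. For a pair with centers $u_0,v_0$, put $u'=2u_0-v_0$ and $v'=2v_0-u_0$. For any $u,v$ in these intervals, Taylor's formula gives
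$$|u'-u|+|u-v|+|v-v'|\le|u'-v'|+C\ell^{\chi-2\eta}.$$
By (5.6) and the one-sided form of (5.3), w.o.p. all the costs $T(u',u)$ and $T(v,v')$ exceed $\mu$ times the corresponding distance by at most $C\ell^{\chi-2\eta}$. On this event, if $i$ is bad, some pair satisfies
$$T(u',v')\le\mu|u'-v'|-\tfrac12\ell^{\chi-\eta}.$$
By (5.7), this has probability at most $C\ell^{-9\eta}$ for each pair. Therefore $\mathbb P(i\text{ is bad})\le C\ell^{-5\eta}\le m^{-2}$.

By independence, the probability of at least $t$ bad indices is at most $m^{-t}$. So w.o.p. there are at most $L^\epsilon$ of them, and (5.8) gives
$$T(0,Le)\ge\mu L-m\ell^{\chi-\eta}-CL^\epsilon\ell^{\chi+\epsilon}\ge\mu L-CL^{\chi(1-\eta/2)+2\epsilon}.$$
For $\epsilon<\chi\eta/4$, this and (5.6) contradict (5.2). $\square$

**Remark.** We have $a(L)\le\mathbb E|T(0,Le)-\mu L|+o(1)\le L^{\chi+o(1)}$. By Lemma 5.3, $\chi$ is therefore also the upper exponent of $\mathbb E|T(0,Le)-\mu L|$.

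## 6 Circular obstacles. Partial vision

We return to the restart argument. The vehicle may now move backwards, and the field around it is not typical, since it has selected its own position.

**Lemma 6.1** *Let $\chi<\alpha<3/4$. For large $R$ and integers $3\le m\le R^{1/10}$,*
$$a(mR)\le C\big(mR\,\pi(R)+R^\alpha\big).$$

**Proof.** Let $b\to\infty$ along a sequence realizing (2.1), and take strategies whose expected cost is within 1 of $V_R(b)$. Let $P_j$ be the first point of the trajectory with abscissa $jR$, and let $Q_j$ be the cost between $P_{j-1}$ and $P_j$. Put $J=\lceil R^5\rceil$.

All averages below are over $J\le j\le b/R-m-2$, and we omit terms that vanish as $b\to\infty$. For each $t$ with $-J<t\le m+2$, the average of $\mathbb EQ_{j+t}$ is at most $\mu R+R\pi(R)$. This quantity is at most $\Lambda R$, because the straight line is a strategy.

Call a point $p$ *regular* if
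$$\big|T(u,v)-\mu|u-v|\big|\le(R+|u-v|)^\alpha$$
for all $u,v$ within distance $R^5$ of $p$. Call $j$ *good* if $P_j$ is regular and $Q_{j+1}+Q_{j+2}+Q_{j+3}\le R^4$. We claim that the average probability that $j$ is not good is at most $CR^{-3}$.

For the second condition this is Markov's inequality. The same inequality shows that $|P_j-P_{j-J}|\le R^9$, except with average probability $CR^{-3}$. Regularity on the line $x=jR$ depends only on the field within distance $CR^5$ of that line, which is independent of $P_{j-J}$. By (5.3), w.o.p. all points of that line within distance $R^9$ of $P_{j-J}$ are regular. This proves the claim.

Let $d_i=|P_i-P_{i-1}|-R\ge0$ and $\Delta_j=d_{j+1}+d_{j+2}+d_{j+3}$. If $j$ is good, then for $i=j+1,j+2,j+3$,
$$Q_i\ge\mu(R+d_i)-(2R+d_i)^\alpha\ge\mu R+d_i/2-CR^\alpha.$$
Since $Q_i\ge0$ always, we obtain
$$\text{average of }\mathbb E[\Delta_j;\ j\text{ good}]\le C\big(R\pi(R)+R^\alpha\big). \tag{6.1}$$

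Let $L=mR$ and $O_j=P_j+2Re$. Let $X_j$ be the value of the problem $X(L)$ translated to start at $O_j$. As $L^{3/4}+1<R$, this problem involves only points of $N$ with abscissa greater than $(j+1)R$. These are independent of $P_j$, so
$$\mathbb EX_j=\mu L+a(L).$$

We always have $X_j\le\Lambda L$. If $j$ is good, regularity gives (5.4), so $X_j$ is the unrestricted minimum. Joining the vehicle at $P_{j+3}$ then gives
$$X_j\le T(O_j,P_{j+3})+Q_{j+4}+\dots+Q_{j+m+2}.$$
The function $\varphi(y)=\sqrt{R^2+y^2}-R$ is convex and satisfies $\varphi(3y)\le9\varphi(y)$. Hence $|P_{j+3}-O_j|\le R+3\Delta_j$, and regularity gives
$$T(O_j,P_{j+3})\le\mu R+C\Delta_j+CR^\alpha.$$
Taking expectations, averaging, and using (6.1), we find
$$\mu L+a(L)\le\mu R+C\big(R\pi(R)+R^\alpha\big)+(m-1)\big(\mu R+R\pi(R)\big)+CLR^{-3}.$$
This proves the lemma. $\square$

Consider the following stepwise procedure. Place checkpoints on the segment $AB$ with spacing $\ell=(R-1)/\Lambda$, and follow an optimal curve from each checkpoint to the next. Each such curve is determined by the points of $N$ within distance $R$ of its start, so this is a strategy of range $R$.

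**Theorem 6.1** *For Poisson discs of any intensity and radius, and any finite penalty $\psi>0$,*
$$\limsup_{R\to\infty}\frac{\log\pi(R)}{\log R}=\chi-1\in\Big[-\frac45,-\frac12\Big].$$
*The stepwise procedure loses at most $R^{\chi-1+o(1)}$ per unit distance. No family of strategies loses $O(R^{\chi-1-\delta})$ with $\delta>0$.*

**Proof.** The stepwise procedure loses $(\mathbb ET(0,\ell e)-\mu\ell)/\ell$ per unit distance. By (5.2), this is at most $R^{\chi-1+o(1)}$.

Suppose that $\pi(R)\le R^{\chi-1-\delta}$ for all large $R$, where $0<\delta\le1/10$. Given a large $L$, take $m=\lfloor L^{\delta/2}\rfloor$ and $R=L/m$, so that $m\le R^\delta$. By Lemma 6.1, for every $\alpha\in(\chi,3/4)$,
$$a(L)\le C(R^\chi+R^\alpha)\le CL^{\alpha(1-\delta/2)}.$$
Since $\chi>0$, we can choose $\alpha$ with $\alpha(1-\delta/2)<\chi$. This contradicts Lemma 5.3. The bounds on $\chi$ are those of Lemma 5.1. $\square$

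## 7 Conclusion

In both fields, the price of partial vision is governed by the fluctuations of the complete vision problem. On lanes, halving the loss asymptotically requires multiplying the sensor range by $2^{3/2}$, even for an optimal planner. The following questions are not settled here.

1. *The constant on lanes.* We do not compute $\kappa$, nor do we prove that $\kappa<\kappa_1$.

2. *The exponent for discs.* Theorem 6.1 concerns an upper limit, so its lower bound holds along a sequence of ranges. The conjectured value $\chi=1/3$ for planar first-passage percolation would give the same exponent $-2/3$ as on lanes.

3. *Hard discs and smooth trajectories.* The proof for discs uses $\psi<\infty$. The lower bound applies to spline and bounded-curvature trajectories, but it compares them with the unconstrained optimum.
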